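# Learning All Choice Probabilities of a Random Utility Model with Unknown Noise from $n^{1+o(1)}$ Subset Choices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study PAC learning of an entire random utility model (RUM) on $n$ items, when the learner adaptively plays subsets of at most $k$ items and sees only the winner of each. The noise is iid from a continuous distribution about which nothing else is known. For every $\gamma>0$, we give a polynomial-time algorithm that uses $\tilde O(nk^{\gamma})\cdot\mathrm{poly}_\gamma(1/\epsilon)$ plays and then predicts the winner distribution of every subset of size at most $k$ to within $\epsilon$. At any fixed accuracy, $n^{1+o(1)}$ observed choices therefore suffice for all $2^n$ subsets, while even the Plackett-Luce model needs $\Omega(n\log n)$. The guarantee also covers an outside option and utilities correlated through a latent variable, provided the items remain stochastically ordered. Two lower bounds complement it: plays of size $\Omega(\sqrt k)$ are unavoidable, and independent noise that is not identically distributed can force $\frac12\binom nk$ plays.

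## 1 Introduction

A random utility model explains a choice by giving each offered item a noisy score and selecting the highest. With Gumbel noise this is the Plackett-Luce (PL) model, in which the odds between two items do not depend on what else is offered. Pairwise comparisons then determine the whole model, and much of the theory of online learning from choices rests on this fact.

Saha and Gopalan [15] asked how much of that theory survives under other noise distributions. They gave an algorithm for finding a near-best item under iid noise, which takes as input a lower bound on a noise-dependent advantage ratio. Two questions remain. In practice the noise law is unknown, and such a bound is unavailable. Moreover, a system that offers subsets usually needs to know how each subset will perform, and the identity of the best item does not tell it this.

Learning the choice probabilities of all subsets addresses both. For PL this takes $\Theta(n\log n/\epsilon^2)$ plays [8]. With an unknown noise law the model is infinite-dimensional, and pairs no longer determine larger sets. We show that its cost in $n$ is nevertheless almost the same.

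**Our contributions:** Our main result, Theorem 10, learns every subset of size at most $k$ from

$$C_\gamma\, n\,k^{\gamma}\,\epsilon^{-C_\gamma}\log^5 n\,\log(n/\delta)$$

plays, for any fixed $\gamma>0$. It needs no density, moment or log-concavity assumption, and no bound on the utilities. To our knowledge, no bound polynomial in $n$ and $1/\epsilon$ was previously known for unknown iid noise. A consequence is that near-optimal assortments can be learned at the same cost (Corollary 11).

The proof has two main new parts. The first is structural: the probability that a fixed target wins is approximately a short combination of low-dimensional marginals of one random staircase, and every such marginal can be measured by playing actual subsets. The second is a sorting procedure whose errors are harmless in all subsets simultaneously.

We also show that large plays are necessary (Theorem 12), and that independence of the noise alone gives no saving over trying a constant fraction of all subsets (Theorem 13).

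**Related Work:** Best-item learning from subsets has been studied for PL [14], for iid noise [15], and for low-rank correlated noise [11]. Utility estimation under a known noise law is treated in [18], and ranking under unknown log-concave noise with a variance bound in [2]. Falahatgar et al. [10] learn all pairwise probabilities under transitivity assumptions. None of these learns the choice probabilities of all subsets under an unknown noise law.

Reconstruction of a RUM from subset queries was studied by Chierichetti, Kumar and Tomkins [9]. The algorithms for arbitrary RUMs in [7] use a number of queries exponential in a power of $n$, and the near-linear algorithms in [8] are specific to PL. Online assortment selection is likewise best understood for logit models [1].

We borrow several ideas. Polynomial approximation of AND [5] was applied to RUMs in [7], whose $\sqrt n$ lower bound is also the model for Theorem 12. Lemma 6 is a noisy version of multidimensional divide-and-conquer [3], close to the distribution-function learner of Castiglioni, Lunghi and Marchesi [6]. We prove it because we need a singly exponential dependence on the dimension. Grouping ranks geometrically follows Birgé [4], and the truncated dyadic expansion resembles sparse grids [16]. The facts about records that we use are classical [13].

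**Organization:** Sections 2 and 3 define the model and the objective. Section 4 develops the structural results, assuming the item order is known. Section 5 gives the sorting procedure and the main theorem. Section 6 contains the lower bounds, and Section 7 lists open problems. Proofs are in the appendix.

## 2 Preliminaries

**Notation.** Write $[n]=\{1,\dots,n\}$ and $\bar F=1-F$ for a distribution function $F$. Vector inequalities are coordinatewise. Put $\Lambda=1+\ln k$, so that $\sum_{r\le k}1/r\le\Lambda$. Given $\kappa\in(0,1)$, write $r^+=r+2\lfloor\kappa r\rfloor$.

### 2.1 Ordered Random Utility Models

**Definition 1 (Ordered RUM).** A latent variable $\omega$ determines a threshold $x_0\in[-\infty,\infty)$ and continuous distribution functions $F_1,\dots,F_n$. Given $\omega$, the utilities $X_i\sim F_i$ are independent. The items can be numbered, in a way that does not depend on $\omega$, so that

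$$F_1(t)\le F_2(t)\le\dots\le F_n(t)\qquad\text{for all }t\text{ and }\omega .$$

The winner of a set $S$ is its item of highest utility, if that utility exceeds $x_0$. Otherwise the outcome is *no choice*.

The analysis uses this numbering, so smaller indices are better. The learner does not know it. Write $Pr(i|S)$ for the probability that $i$ wins in $S$, and $Pr(I|S)=\sum_{i\in I}Pr(i|S)$. The class contains the following models.

1. Every model $X_i=\theta_i+\zeta_i$ with continuous iid noise. This includes PL [12], Thurstone's model [17], and all models in [15].
2. Correlated models such as $X_i=\beta\theta_i+\sigma\zeta_i$, with a random sensitivity $\beta\ge0$ and scale $\sigma>0$ shared by the items.
3. Any population of iid-noise users who agree on the order of the items, even if their utilities and noise laws differ.
4. Any of these with an independent outside option $x_0$ of arbitrary distribution.

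**Lemma 2 (Monotonicity).** *Consider a list of items $s_1\le\dots\le s_\ell$, where repeated entries denote conditionally independent copies. Let $y_r$ be the probability that entry $r$ wins, either given $\omega$ or unconditionally, and put $y_r=0$ for $r>\ell$. Then $y_1\ge y_2\ge\cdots$, $\;y_r\le 1/r$, and $\sum_r(y_r-y_{r^+})\le2\kappa$.*

## 3 Problem Setting

### 3.1 Feedback model

Fix $2\le k\le n$. In each round the learner plays a set of at most $k$ distinct items. It observes the outcome under a fresh draw of $\omega$ and the utilities. Unlike in [15], sets smaller than $k$ are allowed, and must also be predicted.

### 3.2 PAC Objective and Sample Complexity

Let $\epsilon,\delta\in(0,1/2]$. An algorithm is *$(\epsilon,\delta)$-PAC* for a class of models if, on each of them, with probability at least $1-\delta$ it outputs a predictor $\hat P$ such that

$$\sum_{i\in S}\big|\hat P(i|S)-Pr(i|S)\big|\le\epsilon\qquad\text{for all }S\subseteq[n]\text{ with }|S|\le k .$$

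Its *sample complexity* is the maximum number of plays it makes.

## 4 Connecting Subsetwise Choices to Low-dimensional Marginals

In this section the item order is known. A *$\tau$-oracle* returns $Pr(I|S)$ with an arbitrary error of at most $\tau$, for any $I\subseteq S$ with $|S|\le k$.

Fix a nonempty *target* $I$ with $|I|<k$, and put $m=k-|I|$ and $K=n-|I|$. Let $c_1,\dots,c_K$ be the items outside $I$, best first. Append dummy items $c_{K+1},\dots,c_{K+m}$ with $F\equiv1$.

For a nondecreasing $v\in\{0,\dots,K\}^m$, the indices $s_r=v_r+r$ are strictly increasing. Let $S(v)$ consist of $I$ and the non-dummy items among $c_{s_1},\dots,c_{s_m}$. The sets $S(v)$ are exactly the playable supersets of $I$.

**Definition 3 (Staircase).** Draw $\omega$ and $x=\max_{i\in I}X_i$. Independently, draw iid uniform variables $\xi_1,\dots,\xi_m\in(0,1)$. Put

$$U_r=\#\{s:F_{c_s}(x)<\xi_r\},\qquad M_r=\max_{q\le r}\,(U_q-q+1).$$

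Let $\mu$ be the law of $M\in\{0,\dots,K\}^m$ restricted to the event $x>x_0$, without renormalising.

**Lemma 4 (Choices measure the staircase).** *For every $t\in\{0,\dots,K\}^m$ we have $\mu(M\le t)=Pr(I|S(v))$, where $v_r=\min_{q\ge r}t_q$.*

So we must learn a distribution function in dimension $m$, which may be close to $n$. The next lemma shows that checking $M\le v$ usually involves few coordinates.

Divide the coordinates into *scales* $B_h=\{2^h,\dots,2^{h+1}-1\}$, for $h\ge 0$ with $2^h\le m$. An index of $M$ or $v$ larger than $m$ is read as $m$. A *cell* is an interval obtained from a scale by halving zero or more times. Given $v$, the cell $[a,b]$ is *clear* if $M_b\le v_a$. This one comparison certifies $M_r\le v_r$ throughout the cell. Let $E_h$ be the event that $M_r\le v_r$ for all $r\in B_h$, and let $E_Z=\bigcap_{h\in Z}E_h$.

**Lemma 5 (Few cells are unclear).** *For every nondecreasing $v$, every set $Z$ of scales and every $D\ge0$,*

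$$\mu\big(E_Z\text{ holds and the scales in }Z\text{ contain more than }D\text{ unclear cells}\big)\le 2^{|Z|}\,1.1^{-D}.$$

The reason is that $M$ can jump only at a record of $\xi_1,\xi_2,\dots$, and records fall at random positions whatever the noise law is.

**Lemma 6 (Learning a marginal).** *Let $\nu$ be a measure of mass at most one on $\{0,\dots,K\}^d$, and let $\beta\in(0,1/2]$. From $(2^d/\beta)^{O(1)}\log(K+2)$ adaptive evaluations of its distribution function, each with error at most $(\beta/2^d)^{O(1)}$, one can build a table that gives the mass of every box to within $\beta$.*

Together with a polynomial approximation across the $O(\log k)$ scales, these lemmas give the following.

**Proposition 7 (Learning one target).** *For every $\gamma>0$ there is a $C$ with the following property. Let $\eta\in(0,1/2]$ and $G=Ck^\gamma\eta^{-C}$. For any nonempty $I$ with $|I|\le k$, at most $G\log n$ calls to a $(1/G)$-oracle suffice to estimate $Pr(I|S)$ to within $\eta$, simultaneously for all playable $S\supseteq I$. Construction and evaluation take time polynomial in $n$ and $G$.*

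Using only single items as targets would require accuracy $\epsilon/k$, at a cost of a large power of $k$. We avoid this by representing low-ranked members of a set by groups of nearby items. A *dyadic target* is a set $\{jw+1,\dots,(j+1)w\}\subseteq[n]$, where $w\le k$ is a power of two. There are at most $2n$ of them.

**Lemma 8 (Dyadic targets suffice).** *Suppose $Pr(I|S)$ is known to within $\eta$ for every dyadic target $I$ and every playable $S\supseteq I$. For any $\kappa\in(0,1/2]$ and any playable $S$, at most $|S|$ of these values give estimates with*

$$\sum_{i\in S}|\hat P(i|S)-Pr(i|S)|\le 6\kappa\Lambda+2\eta\Lambda/\kappa .$$

The proofs for this section are in Appendix A.

## 5 A Nearly Optimal Algorithm for Winner Feedback

### 5.1 The Multiscale-Sort procedure

It remains to find the order. Pairwise sorting at constant accuracy is not enough, because items that look alike in pairs can behave very differently in large sets, where the upper tail of the noise decides the winner.

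**Key idea:** Score the items of a group by playing random subsets of size $\rho$, and split the group into overlapping windows of similar scores. A window with at most half of the items has made progress in size. If a window has more than half, we prove that its items have nearly equal tails down to probability about $1/\rho$. Plays of size $2\rho$ are then informative for that window.

**Algorithm 1: Multiscale-Sort$(\tau,\delta)$**

Set $\alpha=(\tau/6\Lambda)^2$, $Q=\lceil\log_2n\rceil$, $g=\alpha^3/(20000Q^2)$ and $T=\lceil c_1g^{-2}\ln(n/\delta)\rceil$, where $c_1$ is a large absolute constant. Call Refine$([n],2)$. Return any ordering $\pi$ consistent with the recorded relations, or an arbitrary one if none exists. Here $\pi(a)$ is the item in position $a$.

*Refine$(A,\rho)$:*

1. If $\rho>\min\{|A|,k\}$, call $A$ *terminal* and return.
2. Play $T|A|$ independent uniformly random $\rho$-subsets of $A$. Credit each no-choice outcome to a uniformly random member of the played set. Let $\hat b(i)=\min\{3,(\text{wins credited to }i)/T\}$.
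3. Record "$i$ before $j$" whenever $\hat b(i)>\hat b(j)+2g$.
4. Form the windows $W_z=[6g(zQ+o),\,6g(zQ+o+Q+1))$ for $z\in\mathbb Z$. Choose the offset $o\in\{0,\dots,Q-1\}$ so that at most $|A|/Q$ items have scores in two windows.
5. For each nonempty $A'=\{i\in A:\hat b(i)\in W_z\}$, call Refine$(A',2\rho)$ if $|A'|>|A|/2$, and Refine$(A',\rho)$ otherwise.

The offset in step 4 exists because the overlap regions of different offsets are disjoint.

**Proposition 9 (Sorting for all subsets).** *For $\tau\in(0,1]$, Algorithm 1 makes $O\big(n(\Lambda/\tau)^{12}\log^5n\log(n/\delta)\big)$ plays. With probability at least $1-\delta$, the following holds for all $s_1<\dots<s_\ell$ with $\ell\le k$. The outcome distributions of the lists $(s_1,\dots,s_\ell)$ and $(\pi(s_1),\dots,\pi(s_\ell))$, viewed on $[\ell]\cup\{\text{no choice}\}$, are within total variation distance $\tau$.*

### 5.2 The full algorithm

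**Algorithm 2: Sort-and-Tabulate$(\epsilon,\delta,\gamma)$**

1. Set $\kappa=\epsilon/(24\Lambda)$ and $\eta=\epsilon\kappa/(8\Lambda)$. Take $G$ from Proposition 7 with exponent $\gamma/13$, and put $\tau=\min\{1/G,\epsilon/2\}$.
2. Compute $\pi=$ Multiscale-Sort$(\tau/2,\delta/2)$.
3. Run Proposition 7 for every dyadic target. Answer each oracle call $(I,S)$ by playing $\pi(S)$ a total of $O(\tau^{-2}\log(nG/\delta))$ times and returning the frequency of wins by $\pi(I)$.
4. To predict the set $\pi(S)$, apply Lemma 8 to $S$.

**Theorem 10 (Correctness and sample complexity).** *For every $\gamma>0$ there is a constant $C_\gamma$ such that Algorithm 2 is $(\epsilon,\delta)$-PAC for all ordered RUMs, with sample complexity at most*

$$C_\gamma\,n\,k^\gamma\,\epsilon^{-C_\gamma}\log^5n\,\log(n/\delta).$$

*For fixed $\gamma$, the algorithm and its predictor run in time polynomial in $n$, $1/\epsilon$ and $\log(1/\delta)$.*

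The proof is in Appendix B.

**Remark 1.** For $k=n$, fixed $\delta$ and $\epsilon=n^{-o(1)}$, the sample complexity is $n^{1+o(1)}$. The near-optimality is in $n$ only. The exponent $C_\gamma$ is large, and for best-item identification alone the bound in [15] has a better dependence on $\epsilon$.

**Corollary 11 (Assortments under unknown noise).** *With the same plays and confidence, the following holds simultaneously for every revenue vector $p\in[0,1]^n$ and every family of playable sets. A set in the family that maximises $\sum_{i\in S}p_i\hat P(i|S)$ has expected revenue within $2\epsilon$ of the best in the family.*

Indeed, every revenue is estimated to within $\epsilon$. This is a statement about samples. We do not claim that the maximisation is computationally easy.

## 6 Sample Complexity Lower Bounds

For $k=n$, PL models already require $\Omega(n\log n/\epsilon^2)$ plays [8]. Dropping all knowledge of the noise thus costs only a factor $n^{o(1)}$ at fixed accuracy. It does change which plays are needed, since PL can be learned from pairs.

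**Theorem 12 (Large plays are necessary).** *For $n\ge k\ge4$, there are two RUMs with continuous iid noise that agree on every set of size at most $\sqrt{(k-1)/40}$, but whose winning probabilities differ by at least $1/32$ on a set of size $k$.*

Theorem 10 allows dependent utilities. The next result shows that its ordering assumption cannot be replaced by independence, even for very regular noise.

**Theorem 13 (Independence is not enough).** *For every $k\ge2$ there is an $\epsilon_k>0$, independent of $n$, with the following property. Consider RUMs with independent utilities on $[0,1]$, each with mean $1/2$ and density between $1/2$ and $3/2$. Every $(\epsilon_k,1/4)$-PAC algorithm for this class has sample complexity at least $\frac12\binom nk$.*

In particular, no bound polynomial in $n$, $k$ and $1/\epsilon$ holds for that class. Both proofs are in Appendix C.

## 7 Conclusion and Future Directions

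Every RUM with continuous iid noise can be learned on all subsets from almost linearly many choices, without knowledge of the noise. What makes this possible is the stochastic ordering of the items.

Several questions remain. We do not know the optimal dependence on $\epsilon$, or the optimal regret for assortment selection in this class. It is also open whether $k^\gamma$ can be replaced by a polylogarithmic factor. Finally, item features may allow similar results for populations that disagree about the order.

# Supplementary Material

## A Appendix for Sections 2 and 4

### A.1 Proof of Lemma 2

Condition on $\omega$. Let $Y_r$ be the maximum of $x_0$ and the utilities of all entries other than $r$. Then

$$y_r=\mathbb E\,\bar F_{s_r}(Y_r).\tag{1}$$

For $r\le r'$, we have $\bar F_{s_r}\ge\bar F_{s_{r'}}$, and $Y_r$ is stochastically at most $Y_{r'}$. Hence $y_r\ge y_{r'}$, and so $y_r\le1/r$. Both facts survive averaging over $\omega$.

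It follows that $y$ is a nonnegative combination, of total weight at most one, of uniform distributions on sets $[j]$. At most $2\kappa j$ indices satisfy $r\le j<r^+$. This proves the last inequality for each uniform distribution, and hence for $y$. ∎

### A.2 Proof of Lemma 4

Since $F_{c_s}(x)$ is nondecreasing in $s$,

$$U_r<s\iff\xi_r\le F_{c_s}(x).\tag{2}$$

For nondecreasing $v$ and $s_r=v_r+r$, conditional independence gives

$$Pr(I|S(v))=\mathbb E\Big[\mathbf 1(x>x_0)\prod_rF_{c_{s_r}}(x)\Big]=Pr\big(x>x_0,\ U_r-r+1\le v_r\ \forall r\big).$$

As $v$ is nondecreasing, the last family of inequalities is equivalent to $M\le v$. As $M$ is nondecreasing, $M\le t$ is equivalent to $M_r\le\min_{q\ge r}t_q$ for all $r$. ∎

### A.3 Proof of Lemma 5

Condition on $\omega$ and $x$. Put $z_r=F_{c_{s_r}}(x)$, which is nondecreasing in $r$, and $V_r=\max_{q\le r}\xi_q$. Call $R$ a *record* if $\xi_R=V_R$. Let $\phi(u)=\min\{r\le m:z_r\ge u\}$, with $\min\emptyset=\infty$.

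**Unclear cells contain records.** Suppose $E_h$ holds and the cell $[a,b]\subseteq B_h$ is unclear, with its endpoints capped at $m$.

- From $M_a\le v_a$ we get $U_q\le v_a+q-1<s_a$ for all $q\le a$. By (2), $V_a\le z_a$. In the same way, $V_b\le z_b$.
- From $M_b>v_a\ge M_a$, some $q\in(a,b]$ has $U_q\ge v_a+q>s_a$. By (2), $\xi_q>z_a$.

Thus $V_a\le z_a<V_b\le z_b$. The position $R$ at which $V_b$ is attained is therefore a record, and both $R$ and $\phi(\xi_R)$ lie in $(a,b]$.

Let $Y(R)$ be the number of cells of $B_h$ that contain both $R$ and $\phi(\xi_R)$. Let $N_h(p)$ be the sum of $Y(R)$ over records $R\in(2^h,p]$, and put $p_h=\min\{m,2^{h+1}-1\}$. We have shown that, on $E_h$, the scale $B_h$ contains at most $N_h(p_h)$ unclear cells.

**An exponential moment.** The $\sigma$-fields $\mathcal G_p=\sigma(V_p,\xi_{p+1},\dots,\xi_m)$ decrease in $p$. We claim that

$$\mathbb E\big[1.1^{N_h(p)}\mid\mathcal G_p\big]\le2\qquad\text{for }2^h\le p\le p_h.\tag{3}$$

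This is trivial for $p=2^h$. For larger $p$, let $R$ be the position of $V_p$. Given $\mathcal G_p$, the position $R$ is uniform on $[p]$, while $\phi(\xi_R)=\phi(V_p)$ is fixed. The cells containing a fixed point of $B_h$ are nested, with lengths $2^h,2^{h-1},\dots$. So, conditionally on $\mathcal G_p$,

$$Pr(R>2^h)\le\tfrac12,\qquad Pr(Y(R)\ge y)\le 2^{h-y+1}/p\le2^{1-y}\quad(y\ge1).$$

If $R\le2^h$, then $N_h(p)=0$. If $R=r>2^h$, then $N_h(p)=Y(r)+N_h(r-1)$, and both $Y(r)$ and the event $\{R=r\}$ are $\mathcal G_{r-1}$-measurable. By induction, the left side of (3) is at most

$$Pr(R\le2^h)+2\,\mathbb E\big[1.1^{Y(R)}\mathbf 1(R>2^h)\big]\le1+\tfrac12+2\sum_{y\ge1}(1.1^y-1.1^{y-1})2^{1-y}=\tfrac32+\tfrac49<2 .$$

For $h'>h$, the variable $N_{h'}(p_{h'})$ is $\mathcal G_{p_h}$-measurable. Applying (3) to the scales of $Z$ in increasing order gives $\mathbb E\,1.1^{\sum_{h\in Z}N_h(p_h)}\le2^{|Z|}$. Markov's inequality and averaging over $\omega$ and $x$ finish the proof. ∎

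### A.4 Proof of Lemma 6

Put $L=\lceil\log_{4/3}(2\cdot6^d/\beta)\rceil$ and $\sigma=2^{-L}/L$, and use evaluations with error at most $2^{-d}\sigma$. The mass of a box is a signed sum of at most $2^d$ values of the distribution function, so we can measure any box to within $\sigma$.

**Building the table.** We build a tree whose nodes $(B,j,\ell)$ consist of a box, an active coordinate and a level. Every node will satisfy

$$\nu(B)\le2^{-\ell}+\ell\sigma.\tag{4}$$

The root is the whole grid, with $j=1$ and $\ell=0$. A node is a leaf if $B$ is empty, $\ell=L$, or $j=d+1$. In the last case we store the measured mass of $B$.

At any other node, let $[a,b]$ be the $j$th side of $B$. By binary search, find $c\in[a,b]$ such that:

- $c=a$, or the measured mass of $B\cap\{x_j<c\}$ is at most $2^{-\ell-1}$; and
- $c=b$, or the measured mass of $B\cap\{x_j\le c\}$ exceeds $2^{-\ell-1}$.

The search finds such a point even if the measurements are not monotone. Create the three children

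$$(B\cap\{x_j<c\},j,\ell+1),\qquad(B\cap\{x_j>c\},j,\ell+1),\qquad(B\cap\{x_j\le c\},j+1,\ell).$$

Each satisfies (4). The tree has at most $3^{L+d+1}$ nodes, and each needs $O(2^d\log(K+2))$ evaluations. This is within the stated bound.

**Reading the table.** Given $t$, define the value of a node as $\nu(B\cap\{x_{j'}\le t_{j'}\ \forall j'\ge j\})$. The value of the root is $\nu(x\le t)$. If $t_j<c$, the value of a node equals that of its first child. Otherwise it is the sum of the values of the other two.

Follow this recursion, returning the stored mass at leaves with $j=d+1$ and zero at other leaves. By (4), each leaf reached contributes error at most $2\cdot2^{-L}$.

From any node, the recursion takes at most one step that increases $\ell$ and at most one that increases $j$. So it reaches at most $\binom{L+d}{d}\le(3/2)^L3^d$ leaves. A box needs at most $2^d$ such readings, and its total error is at most $2\cdot6^d(3/4)^L\le\beta$. ∎

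### A.5 Proof of Proposition 7

If $|I|=k$, one call suffices. Otherwise there are at most $H=1+\lfloor\log_2k\rfloor$ scales, and $Pr(I|S(v))=\mu(\bigcap_hE_h)$ by Lemma 4.

**Reducing the number of scales.** We use the following result of [5]. There is an absolute constant $c_0$ such that the AND of at most $H$ bits is approximated to within $\eta/2$, on all Boolean inputs, by a multilinear polynomial $\sum_Za_Z\prod_{h\in Z}y_h$ of degree at most

$$d_0=\min\big\{H,\lceil c_0\sqrt{H\ln(2/\eta)}\rceil\big\}.$$

Since $2^H\le2k$, such a polynomial can be found by a linear program of polynomial size. Its values are at most $2$ in absolute value, so Möbius inversion gives $|a_Z|\le2^{d_0+1}$. Put

$$\Gamma=\frac{2^{d_0+3}}{\eta}\sum_{j\le d_0}\binom Hj .$$

Then $\sum_Z|a_Z|\le\eta\Gamma/4$, and $\sum_Za_Z\,\mu(E_Z)$ is within $\eta/2$ of $Pr(I|S(v))$. It therefore suffices to estimate $\mu(E_Z)$ to within $2/\Gamma$, for all $v$ and all $|Z|\le d_0$. For $Z=\emptyset$ this is one oracle call.

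**Decomposing into boxes.** A *forest* over $Z$ is obtained from the roots $B_h$, $h\in Z$, by repeatedly splitting a leaf cell into its two halves. For a forest $\mathcal F$, let $\mathrm{Box}(\mathcal F,v)$ be the event that every leaf is clear and every split cell is unclear.

These events partition $E_Z$. Each is contained in $E_Z$, because the leaves cover the scales in $Z$. Conversely, on $E_Z$ every singleton cell of these scales is clear, so splitting exactly the unclear cells produces the unique forest whose event holds.

Put $D=\lceil8(d_0+\log_2\Gamma)\rceil=O(\log\Gamma)$. Since $1.1^8>2$, Lemma 5 shows that forests with more than $D$ splits carry total mass at most $1/\Gamma$. There are at most $2^{d_0+2D}$ other forests, because marking the nodes as split or leaf in preorder is a prefix-free encoding of length at most $d_0+2D$.

Each of these forests has at most $d_0+D$ leaves. The right endpoint of a split cell is also the right endpoint of a leaf. Hence $\mathrm{Box}(\mathcal F,v)$ is a box in the coordinates $M_b$, where $b$ ranges over the right endpoints of the leaves. This set of coordinates does not depend on $v$.

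**Building the tables.** For each $Z$ and each such forest, apply Lemma 6 to this marginal of $\mu$, with $\beta=2^{-d_0-2D}/\Gamma$. Lemma 4 supplies its distribution function, by setting the other thresholds to $K$. For any $v$, summing the table readings over the forests estimates $\mu(E_Z)$ to within $2/\Gamma$. In total we make $\Gamma^{O(1)}\log n$ calls with tolerance $\Gamma^{-O(1)}$, where the implied constants are absolute.

**The size of $\Gamma$.** For any $u\in(0,1]$,

$$\sum_{j\le d_0}\binom Hj\le u^{-d_0}e^{uH},\qquad d_0\le uH+\frac{c_0^2}{u}\ln\frac2\eta+1 .$$

Therefore $\ln\Gamma\le uH\ln(2e/u)+O_u(\ln(2/\eta))$. Since $u\ln(2e/u)\to0$ as $u\to0$, taking $u$ small in terms of $\gamma$ gives the stated bounds. The tables can be built and read in time polynomial in $n$ and $\Gamma$. ∎

### A.6 Proof of Lemma 8

Let $S=\{s_1<\dots<s_\ell\}$, and let $S'$ consist of its best $\ell'=\ell-\lfloor\kappa\ell\rfloor$ items. By Lemma 2, the other items together win with probability at most $\kappa$. We predict zero for them. Replacing $S$ by $S'$ then costs at most $2\kappa$ in summed absolute error. Put $y_r=Pr(s_r|S')$, with $y_r=0$ for $r>\ell'$.

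For $r\le\ell'$, let $w_r$ be the largest power of two not exceeding $\max\{1,\kappa r\}$. Let $I_r$ be the first interval $\{jw_r+1,\dots,(j+1)w_r\}$ that starts at or after $s_r$. Define

$$q_r=Pr(I_r|S'\cup I_r)/w_r,$$

or $q_r=0$ if $I_r\not\subseteq[n]$. The set $S'\cup I_r$ has size at most $k$: either $w_r=1$ and $I_r=\{s_r\}$, or $w_r\le\lfloor\kappa\ell\rfloor$. We claim that

$$y_{r^+}-2\kappa/r\le q_r\le y_r.\tag{5}$$

No item of $I_r$ is better than $s_r$, so $q_r\le Pr(s_r|S'\cup I_r)\le y_r$. The lower bound is immediate if $w_r=1$ or $r^+>\ell'$.

In the remaining case $s_{r^+}\ge s_r+2w_r>\max I_r$. So $I_r\subseteq[n]$, and $q_r\ge Pr(s_{r^+}|S'\cup I_r)$. Suppose $s_{r^+}$ wins in $S'$ but not in $S'\cup I_r$. Then $s_{r^+}$ and some $j\in I_r\setminus S'$ both beat all of $s_1,\dots,s_r$.

For a given $j$, replacing all these $r+2$ items by copies of $s_r$ can only make this event more likely. Its probability is thus at most $\binom{r+2}{2}^{-1}\le2/r^2$. A union bound over the at most $\kappa r$ choices of $j$ proves (5).

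By (5) and Lemma 2, $\sum_r|q_r-y_r|\le2\kappa+2\kappa\Lambda$. We take $\hat P(s_r|S)$ to be the estimate of $q_r$, whose error is at most $\eta/w_r\le2\eta/(\kappa r)$. The total error is at most $4\kappa+2\kappa\Lambda+2\eta\Lambda/\kappa$, and $\Lambda\ge1$. ∎

## B Appendix for Section 5

### B.1 Scores detect differences in the tails

We first normalise the model. When $x_0$ is finite, replace each utility $X_i\le x_0$ by an independent uniform variable on $[x_0-1,x_0]$. On that interval the new distribution function is $F_i(x_0)(1+t-x_0)$. The model remains ordered and continuous, and no choice probability changes. The item credited in step 2 of Refine now has the law of the item with the highest utility.

For $\rho\ge2$, call a set $A$ *$\rho$-tight at $\omega$* if

$$\bar F_j(t)\ge\bar F_i(t)-\alpha\max\{\bar F_i(t),1/\rho\}\qquad\text{for all }i,j\in A\text{ and all }t.\tag{6}$$

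By convention, every set is $1$-tight. The right side of (6) is increasing in $\bar F_i(t)$. So if (6) fails, it fails for the best item $i$ and the worst item $j$ of $A$. Note also that $\alpha\le1/3$.

For a nonterminal call $(A,\rho)$, let $b_\omega(i)$ be $|A|$ times the probability, given $\omega$, that one random play is credited to $i$. Put $b(i)=\mathbb E\,b_\omega(i)$. Then $\sum_{i\in A}b(i)=|A|$.

**Lemma 14.** *The score $b_\omega(i)$ is nonincreasing in $i\in A$. Moreover, let $A'\subseteq A$ satisfy $|A'|>|A|/2$, and put $i=\min A'$ and $j=\max A'$. If $A$ is $(\rho/2)$-tight at $\omega$ and $A'$ is not $\rho$-tight at $\omega$, then $b_\omega(i)-b_\omega(j)\ge\alpha^2/1296$.*

*Proof.* Condition on $\omega$ and take any $i<j$ in $A$. Let $C$ be a uniform $(\rho-1)$-subset of $A\setminus\{i\}$, and put $Y=\max_{l\in C}X_l$. Then $b_\omega(i)=\rho\,\mathbb E\bar F_i(Y)$.

The opponents of $j$ are distributed as $C$ with $j$, if present, replaced by the better item $i$. Hence $b_\omega(j)\le\rho\,\mathbb E\bar F_j(Y)$, and

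$$b_\omega(i)-b_\omega(j)\ge\rho\,\mathbb E_C\sum_{l\in C}\int(\bar F_i-\bar F_j)\prod_{l'\in C\setminus\{l\}}F_{l'}\;dF_l .\tag{7}$$

All integrands are nonnegative, which proves monotonicity.

Now let $i,j$ be as in the second statement. There is a $t_0$ at which $x=\bar F_i(t_0)$ and $z=\bar F_j(t_0)$ satisfy $x-z>\alpha\max\{x,1/\rho\}$. For $l\in A'$, put $T_l=\{t:z\le\bar F_l(t)\le x\}$.

For $t\le t_0$ we have $\bar F_i(t)-\bar F_j(t)\ge x-\bar F_l(t)$. For $t\ge t_0$ we have $\bar F_i(t)-\bar F_j(t)\ge\bar F_l(t)-z$. Since $\bar F_l(X_l)$ is uniform on $[0,1]$,

$$\int_{T_l}(\bar F_i-\bar F_j)\,dF_l\ge\int_z^x\min\{x-u,u-z\}\,du=\frac{(x-z)^2}{4}\ge\frac{\alpha^2}{4\rho^2}.$$

Next we bound the product in (7) on $T_l$. For $\rho=2$ it is empty and equals one. For $\rho\ge4$, tightness of $A$ gives $x-z\le\alpha\max\{x,2/\rho\}$, which forces $x<2/\rho$.

Every $l'\in A$ then has $\bar F_{l'}\le3/\rho$ on $T_l$. Otherwise tightness would give $\bar F_l\ge(1-\alpha)\bar F_{l'}>2/\rho>x$. So the product is at least $(1-3/\rho)^{\rho-2}\ge e^{-3}/4>1/81$.

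Finally, $|A'\setminus\{i\}|\ge(|A|-1)/2$, so $\mathbb E|C\cap A'|\ge(\rho-1)/2$. The right side of (7) is therefore at least

$$\rho\cdot\frac{\rho-1}{2}\cdot\frac1{81}\cdot\frac{\alpha^2}{4\rho^2}\ge\frac{\alpha^2}{1296}.\qquad∎$$

### B.2 Proof of Proposition 9

**Cost.** The ratio $|A|/\rho$ starts at $n/2$ and at least halves in each recursive call. It is at least one in a nonterminal call. So nonterminal calls occur only at depths $0,\dots,Q-1$.

By step 4, the sets at any one depth have total size at most $n(1+1/Q)^Q\le en$. The algorithm therefore makes at most $enQT$ plays, which is the stated bound, and computes at most $enQ$ scores.

Given the past, each win count is binomial with mean $Tb(i)$. By Chernoff's bound, $|\hat b(i)-\min\{3,b(i)\}|\le g$ except with probability $2e^{-\Omega(Tg^2)}$. So with probability at least $1-\delta$, all scores are this accurate. Fix such a run. All probabilities below refer to a fresh draw from the model.

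**Unrecorded pairs stay together.** By Lemma 14, every recorded relation agrees with the true order, so a consistent $\pi$ exists.

Suppose $i<j$ and "$i$ before $j$" is never recorded. If a nonterminal call contains the whole interval $\{i,\dots,j\}$, then every $l$ in that interval satisfies

$$\hat b(j)-2g\le\hat b(l)\le\hat b(i)+2g\le\hat b(j)+4g .$$

Every closed interval of length $6g$ lies in some window, so some child call also contains $\{i,\dots,j\}$. By induction, this interval lies in a terminal set.

**Terminal sets are tight.** We claim that in every call $(A,\rho)$, the set $A$ fails to be $(\rho/2)$-tight with probability at most $(\log_2\rho-1)\alpha/Q$. This holds at the root. It passes to children with the same $\rho$, because subsets of tight sets are tight.

Consider a child $(A',2\rho)$. The clipped scores $\min\{3,b(\cdot)\}$ on $A'$ differ by at most $6g(Q+1)+2g\le14gQ<1$. Since $|A'|>|A|/2$ and the scores sum to $|A|$, some member of $A'$ has score below $2$. So no score in $A'$ is clipped, and $b(\min A')-b(\max A')\le14gQ$.

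By Lemma 14 and Markov's inequality, the probability that $A$ is $(\rho/2)$-tight while $A'$ is not $\rho$-tight is at most $1296\cdot14gQ/\alpha^2\le\alpha/Q$. This proves the claim.

A terminal call with $|A|\ge2$ has $\rho\ge4$, $\rho>\min\{|A|,k\}$ and $\log_2\rho-1\le Q$. So with probability at least $1-\alpha$,

$$\bar F_j\ge(1-\alpha)\bar F_i-\frac{2\alpha}{\min\{|A|,k\}}\qquad\text{pointwise, for all }i,j\in A.\tag{8}$$

**From tightness to choice probabilities.** Fix $s_1<\dots<s_\ell$ with $\ell\le k$, and take $\kappa=\sqrt\alpha$ in the definition of $r^+$. Put

$$u_r=\min_{a\ge s_r}\pi(a),\qquad d_r=\max_{a\le s_r}\pi(a).$$

Both sequences are nondecreasing, and the interval $[u_r,d_r]$ contains both $s_r$ and $\pi(s_r)$. If $u_r<d_r$, then $\pi$ places $d_r$ before $u_r$. So "$u_r$ before $d_r$" was never recorded, and $[u_r,d_r]$ lies in a terminal set.

We claim that for each $r$ with $r^+\le\ell$, with probability at least $1-\alpha$,

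$$\bar F_{d_r}\ge(1-\alpha)\bar F_{u_{r^+}}-\frac{2\alpha}{\kappa r}\qquad\text{pointwise}.\tag{9}$$

If $d_r\le u_{r^+}$, this follows from the ordering. Otherwise, each of the intervals $[u_r,d_r]$ and $[u_{r^+},d_{r^+}]$ contains both $u_{r^+}$ and $d_r$. Their union contains $[s_r,s_{r^+}]$, which has at least $2\lfloor\kappa r\rfloor+1$ elements. So one of the two intervals has more than $\kappa r$ elements. Applying (8) to a terminal set containing it gives (9), since also $k\ge\kappa r$.

Now consider the list $(u_1,\dots,u_\ell)$. Let $y_r$ be its winning probabilities, $y_0$ its no-choice probability, and $Y_r$ the variables in (1). Let $p_r=\mathbb E\,\bar F_{d_r}(Y_r)$ be the probability that entry $r$ wins after it alone is replaced by $d_r$.

In each of the two lists in the proposition, entry $r$ is at least as good as $d_r$, and every other entry $q$ is no better than $u_q$. So in both lists, entry $r$ wins with probability at least $p_r$, and no choice has probability at least $y_0$.

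Given $\omega$, the variable $Y_r$ is stochastically at most $Y_{r^+}$. Hence, at every $\omega$ where (9) holds,

$$\mathbb E[\bar F_{d_r}(Y_r)\mid\omega]\ge(1-\alpha)\,y_{r^+}(\omega)-\frac{2\alpha}{\kappa r}.$$

By Lemma 2, $y_{r^+}(\omega)\le1/r$ for every $\omega$. So the factor $1-\alpha$ and the exceptional values of $\omega$ each cost at most $\alpha/r$. This gives $p_r\ge y_{r^+}-4\alpha/(\kappa r)$, which is trivial when $r^+>\ell$.

By Lemma 2 again, the total variation distance is at most

$$1-y_0-\sum_rp_r=\sum_{r\ge1}(y_r-p_r)\le2\kappa+\frac{4\alpha\Lambda}{\kappa}\le6\Lambda\sqrt\alpha=\tau .\qquad∎$$

### B.3 Proof of Theorem 10

With probability at least $1-\delta/2$, Proposition 9 holds with distance $\tau/2$. Step 3 makes at most $2nG\log n$ oracle calls, each with fresh plays. By Hoeffding's inequality, with probability at least $1-\delta/2$ all their sampling errors are at most $\tau/2$.

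On both events, the answers form a $\tau$-oracle for the correctly numbered model. Proposition 7 and Lemma 8 then predict every playable $S$ with error at most $6\kappa\Lambda+2\eta\Lambda/\kappa=\epsilon/2$. Transferring this prediction from $S$ to $\pi(S)$ adds at most $\tau\le\epsilon/2$. Every playable set has the form $\pi(S)$, so the algorithm is $(\epsilon,\delta)$-PAC.

The number of plays is

$$O\big(n(\Lambda/\tau)^{12}\log^5n\,\log(n/\delta)\big)+O\big(nG\tau^{-2}\log n\,\log(nG/\delta)\big).$$

Both $G$ and $1/\tau$ are at most $k^{\gamma/13}(\Lambda/\epsilon)^{O_\gamma(1)}$. Any fixed power of $\Lambda$ is $O_\gamma(k^{\gamma/13})$, which gives the stated bound. Every step takes polynomial time. ∎

## C Appendix for Section 6

### C.1 Proof of Theorem 12

Put $m=k-1\ge3$, and let $d$ be the largest integer strictly below $\sqrt{m/40}$.

**Matching moments.** No polynomial of degree at most $d$ is within $1/4$ of $u^m$ on $[1/2,1]$. Such a polynomial would rise by at least $1-1/e-1/2>1/8$ on $[1-1/m,1]$. But Markov's inequality for polynomials bounds its derivative by $4d^2\cdot\frac54<m/8$.

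By duality, some signed measure on $[1/2,1]$ of total variation norm one annihilates all polynomials of degree at most $d$ and integrates $u^m$ to at least $1/4$. Normalise its positive and negative parts. This gives two random variables with equal moments up to order $d$, and with $m$th moments at least $1/2$ apart.

Multiply each by an independent uniform variable on $[1-1/m,1]$. Then, with probability $3/4$, replace it by a draw from the density $2u$ on $[0,1]$. The moments up to order $d$ still agree, and the $m$th moments differ by at least $\frac12\cdot\frac14\cdot\frac14=\frac1{32}$.

Each resulting distribution function $\Phi$ is continuous and strictly increasing on $[0,1]$, and satisfies

$$\Phi(u)\le\tfrac34u^2+\tfrac14\mathbf 1(u>\tfrac13)<u\qquad(0<u<1).$$

**Realising them with iid noise.** For each $\Phi$, let $F$ increase linearly from $\Phi(1/2)$ to $1/2$ on $[-1,0]$. Extend it to $\mathbb R$ by the rule $F(t-1)=\Phi(F(t))$. As $\Phi$ has no fixed point in $(0,1)$, the function $F$ is a continuous, strictly increasing distribution function.

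Use $F$ as the noise law, with $\theta_1=1$, all other $\theta_i=0$, and no outside option. Then $F(X_1)$ has distribution function $\Phi$. So item 1 beats $a$ other items with probability $\mathbb E\,F(X_1)^a$, which is the $a$th moment of $\Phi$. All other choice probabilities follow by symmetry. The two models therefore agree on sets of size at most $d+1$, and differ by at least $1/32$ on any $k$-set containing item 1. ∎

### C.2 Proof of Theorem 13

Let $L_N$ be the Legendre polynomial of degree $N$, shifted to $[0,1]$. It is bounded by one there, and is orthogonal to all polynomials of lower degree. Put

$$N_j=k\,4^j\quad(1\le j<k),\qquad N_k=\sum_{j<k}(N_j+1),\qquad\psi_j(t)=\tfrac12\int_0^tL_{N_j}(u)\,du .$$

The polynomial $\psi_j$ has degree $N_j+1$ and vanishes at $0$ and $1$. Thus $t+\psi_j(t)$ is a distribution function with mean $1/2$ and density in $[1/2,3/2]$. Integration by parts shows that $\psi_j$, like $\psi_j'$, is orthogonal to all polynomials of degree at most $N_j-2$.

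In the *null model*, all utilities are uniform. In a *planted model*, the items of one $k$-set $S^*$ instead have the distribution functions $t+\psi_j(t)$, $j\in[k]$.

For $|S|\le k$, expand $Pr(i|S)=\int\prod_{l\in S\setminus\{i\}}F_l\,dF_i$ in a planted model. The unperturbed term is $1/|S|$. Every other term has the form

$$\int_0^1t^b\prod_{j\in B}\varphi_j(t)\,dt,\qquad b\le k-1,\quad\emptyset\ne B\subseteq[k],\quad\varphi_j\in\{\psi_j,\psi_j'\}.$$

Suppose $B\ne[k]$, and let $j=\max B$. The factors other than $\varphi_j$ have total degree at most

- $k-1+\sum_{l<j}(N_l+1)\le N_j-2$, if $j<k$;
- $k-1+N_k-(N_1+1)\le N_k-2$, if $j=k$.

In both cases the term vanishes. Hence every playable set other than $S^*$ has a uniform winner.

In $S^*$, the winning probability of the $k$th planted item differs from $1/k$ by

$$\Delta_k=\int_0^1\psi_k'\prod_{j<k}\psi_j\,dt .$$

This is nonzero, because $\prod_{j<k}\psi_j$ has degree exactly $N_k$. Put $\epsilon_k=|\Delta_k|/3$.

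Suppose an $(\epsilon_k,1/4)$-PAC algorithm always makes fewer than $\frac12\binom nk$ plays. Under the null model, some $k$-set $S^*$ is played with probability less than $1/2$. So with probability greater than $1/4$, the algorithm never plays $S^*$ and predicts it to within $\epsilon_k$ of uniform. This event has the same probability in the model planted on $S^*$, where the prediction has error at least $2\epsilon_k$. This contradicts the PAC guarantee. ∎
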